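\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{prf}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A direct proof of the reduction from erasure codes to codes with restricted error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns codes that must withstand only the erasure or error patterns listed in a given hypergraph. Gonen, Langberg, and Sprintson proved that, for $n\ge 2k$, every solvable erasure problem with $k$ message symbols and $n$ coordinates has the same minimum alphabet size as some error-correction problem with $2n-k$ coordinates, both for arbitrary encoders and for linear encoders. We give a short, self-contained proof of this theorem. We keep their construction and analyze it with an explicit decoder that makes a single test. This removes the auxiliary hypergraph, the classification of its edges, and the general error-erasure equivalence on which the original proof relies.
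\end{abstract}

\section{Introduction}

A code that has to survive only a known list of failure patterns can often use a smaller alphabet than a Maximum Distance Separable (MDS) code. Gonen, Haviv, Langberg, and Sprintson~\cite{GHLS20} studied this saving for erasures, describing the sets of coordinates from which one must decode by the edges of a hypergraph. Gonen, Langberg, and Sprintson~\cite{GLS21} then treated errors, with each edge a set of coordinates that may be corrupted together. Their main connection between the two models \cite[Theorem~3]{GLS21} turns a solvable erasure problem of length $n$ and dimension $k\le n/2$ into an error problem of length $2n-k$. The minimum alphabet size is preserved both for arbitrary and for linear encoders. They use this to carry the advantage of non-linear over linear codes, due to Lehman and Lehman~\cite{LL05}, from erasures to errors.

The proof in \cite{GLS21} passes through a third hypergraph, whose edges are the complements of unions of two error sets. It first shows in general that correcting errors is equivalent to correcting erasures on such a hypergraph \cite[Proposition~5]{GLS21}. It then sorts the edges of the third hypergraph into three types. Finally, it translates codes in both directions between that hypergraph and the given one.

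In this note, we prove the same theorem without these steps. The sender transmits an erasure codeword followed by a plain copy of the message. The receiver trusts the first block if it is a codeword, and reads the copy otherwise. Since no allowed error can turn the first block into a different codeword, and none touches both blocks, this rule is always correct. For the converse, we feed the decoder one word spliced from two codewords.

The error hypergraph and the encoder are those of \cite{GLS21}. Splicing is the standard confusability argument, used there in a more general form. The fact that an erasure code detects errors outside a decoding set also appears there \cite[Proposition~6]{GLS21}, although it is not applied to this theorem. Falling back on a duplicate when a check fails is a familiar device, found for example in the duplicate-add-parity code~\cite{SS05}. Our contribution is the observation that this rule makes the analysis of pairs of error sets unnecessary. Our comparison and numbering refer to the arXiv version of \cite{GLS21}; we have not consulted the full text of the later journal article~\cite{GHLS24}.

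The note is organized as follows. Section~\ref{sec:pre} recalls the two models. Section~\ref{sec:connection} proves the theorem, using no outside result, and records a variant with $n+k$ coordinates.

\section{Model and Preliminaries}
\label{sec:pre}

Throughout, $n\ge k\ge 1$ are integers, $[n]=\{1,\dots,n\}$, and $F$ is a finite alphabet with at least two symbols. One symbol is called $0$; when $F$ is a field, it is the zero element. We write $x|_e$ for the restriction of a word $x$ to a set $e$ of coordinates.

\subsection{Erasures with given decoding sets}

An erasure problem is a hypergraph $G=([n],E)$. The receiver sees an edge $e\in E$ and the symbols of the codeword on $e$. It can recover the message exactly when these symbols determine it.

\begin{definition}[The $q_k$ parameter \cite{GHLS20,GLS21}]
\label{def:q}
An encoder $A:F^k\to F^n$ is {\em good for erasures} on $G=([n],E)$ if, for all $e\in E$ and $m,m'\in F^k$,
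\begin{equation}
\label{eq:good}
A(m)|_e=A(m')|_e \quad\Longrightarrow\quad m=m'.
\end{equation}
The least $|F|$ admitting such an encoder is $q_k(G)$. The least size of a field admitting a linear one is $q_{k,lin}(G)$. A parameter is $\infty$ if no such alphabet exists.
\end{definition}

By counting, $q_k(G)<\infty$ forces $|e|\ge k$ for every $e\in E$. We may assume $E\neq\emptyset$, since both parameters equal $2$ for $E=\emptyset$ and for $E=\{[n]\}$ alike. A good encoder is then injective.

\subsection{Errors with given error sets}

An error problem is a hypergraph $H$ on $[N]$. The symbols on one edge may be overwritten arbitrarily, and the receiver is not told which edge.

\begin{definition}[The $p_k$ parameter \cite{GLS21}]
\label{def:p}
An encoder $C:F^k\to F^N$ is {\em good for errors} on $H$ if there is a decoder $D:F^N\to F^k$ such that $D(y)=m$ whenever $y$ agrees with $C(m)$ outside some edge of $H$. The least $|F|$ admitting such an encoder is $p_k(H)$. The least size of a field admitting a linear one is $p_{k,lin}(H)$. Again, a parameter is $\infty$ if no such alphabet exists.
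\end{definition}

Two conventions deserve comment. First, \cite{GLS21} sets both parameters to $\infty$ whenever $H$ has an edge of size greater than $(N-k)/2$. The hypergraph in Theorem~\ref{thm:main} has no such edge, so the theorem holds with or without this convention.

Second, linearity is a requirement on the encoder, as it is in the proof given in \cite{GLS21}.\footnote{The definition in \cite{GLS21} also calls the decoder linear. For erasures, read one decoding set at a time, this is automatic, since an injective linear map has a linear left inverse. For errors it cannot be meant literally. A linear $D$ would vanish on all words supported on an edge, and so would ignore every coordinate covered by an edge. At least $k$ coordinates would have to be uncovered, and writing the message on them works over $\mathbb{F}_2$. Thus $p_{k,lin}$ would always be $2$ or $\infty$, and the theorem would already fail for the complete graph $K_4$, which has $q_{2,lin}(K_4)=3$.}

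\section{Connecting Errors and Erasures}
\label{sec:connection}

\begin{theorem}[Matching $p_k$ to $q_k$, {\cite[Theorem~3]{GLS21}}]
\label{thm:main}
Let $n-k\ge k$, and let $G=([n],E)$ satisfy $q_k(G)<\infty$. There is a hypergraph $H$ on $N=2n-k$ vertices, with all edges of size at most $(N-k)/2$, such that
\[
p_k(H)=q_k(G)\quad\text{and}\quad p_{k,lin}(H)=q_{k,lin}(G).
\]
\end{theorem}

\begin{prf}
Let $U=\{n+1,\dots,N\}$, so that $|U|=n-k\ge k$. The edges of $H$ are $U$ and the sets $[n]\setminus e$ for $e\in E$. Each has size at most $n-k=(N-k)/2$. Write words of $F^N$ as pairs $(x,z)$, with $x$ on $[n]$ and $z$ on $U$. We convert good encoders in both directions, keeping the alphabet $F$.

\smallskip
{\em From erasures to errors.}
Let $A$ be good for erasures on $G$. Set $C(m)=\bigl(A(m),(m,0,\dots,0)\bigr)$ and
\[
D(x,z)=
\begin{cases}
A^{-1}(x) & \text{if } x\in A(F^k),\\
\text{the first $k$ symbols of } z & \text{otherwise.}
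\end{cases}
\]
Suppose that $(x,z)$ agrees with $C(m)$ outside an edge of $H$. Whichever edge it is, $x$ agrees with $A(m)$ on some $e\in E$. So if $x\in A(F^k)$, then $A^{-1}(x)=m$ by~\eqref{eq:good}. If $x\notin A(F^k)$, then $x$ was altered, so the edge is not $U$ and $z$ is intact. Either way, $D(x,z)=m$.

\smallskip
{\em From errors to erasures.}
Let $C(m)=(A(m),B(m))$ be good for errors on $H$, with decoder $D$. Suppose that $A(m)|_e=A(m')|_e$ for some $e\in E$. The word $(A(m),B(m'))$ agrees with $C(m)$ outside $U$, and with $C(m')$ outside $[n]\setminus e$. Hence
\[
m=D\bigl(A(m),B(m')\bigr)=m',
\]
and $A$ is good for erasures on $G$.

\smallskip
Both conversions send linear encoders to linear encoders, so both equalities follow.
\end{prf}

The decoder above depends on $A$ alone and never searches through the edges of $H$. For a linear $A$, its one test is a syndrome computation.

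The two conversions use nothing about $|U|$ except $|U|\ge k$. The particular value $|U|=n-k$ serves only to give the stated length and to keep the edges within the bound $(N-k)/2$. Taking $|U|=k$ instead gives the following variant.

\begin{corollary}[Length $n+k$, with no bound on edge sizes]
Let $n\ge k$, and let $G$ be a hypergraph on $[n]$ with $q_k(G)<\infty$. There is a hypergraph $H$ on $n+k$ vertices with $p_k(H)=q_k(G)$ and $p_{k,lin}(H)=q_{k,lin}(G)$. Here the parameters of $H$ are those of Definition~\ref{def:p}, without the edge-size convention of \cite{GLS21}.
\end{corollary}

\end{document}
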